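\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\fsls}{\textsc{FedSLS}\xspace}
\newcommand{\favg}{\textsc{FedAvg}\xspace}

\title{Linear Convergence of Federated Line Search:\\ A Correction and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Stochastic Line Search (\fsls), clients choose their learning rates (LRs) by a stochastic Armijo test. The main theorem of Geetika, Tyagi and Chatterjee claims a linear rate for \fsls on strongly convex objectives with partial client participation. We show that this theorem is \emph{false as stated}, and we give a short proof of a corrected version. For smooth sample losses, we recover the claimed bound, with the same constants and LR conditions, for exactly those parameters for which it is true. These include every Armijo constant $c\le K/(K+1)$, where $K$ is the number of local steps. For the remaining parameters we prove a corrected rate when the samples are also convex and interpolating. The proof consists of one estimate for a single local step, followed by the triangle inequality. It needs no bound on client drift.
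\end{abstract}

\section{Introduction}

\paragraph{Federated learning.} A server and $N$ clients seek to minimize $f=\frac1N\sum_{i=1}^N f_i$ over $\R^d$, where only client $i$ can sample $f_i$. In round $t$ of federated averaging (\favg) \citep{mcmahan}, a nonempty set $\mathcal S_t$ of clients receives the model $w_t$. Each takes $K$ stochastic gradient steps, and the server combines the results with its own LR $\eta_g$:
\begin{align}
w^i_{t,k}&=w^i_{t,k-1}-\eta^i_{t,k}\nabla f_i(w^i_{t,k-1},\xi^i_{t,k}),\qquad w^i_{t,0}=w_t,\label{eq:client}\\
w_{t+1}&=\frac1{|\mathcal S_t|}\sum_{i\in\mathcal S_t}\big((1-\eta_g)w_t+\eta_g w^i_{t,K}\big).\label{eq:server}
\end{align}

\textbf{The line search} in \fsls \citep{source} selects each $\eta^i_{t,k}\in(0,h]$ by an Armijo test with constant $c$. (We write $h$ and $\kappa$ for their $\eta_{l_{\max}}$ and $\kappa_f$.) Suppose that the $f_i$ are $L$-smooth and $\mu$-strongly convex with a common minimizer $w^*$, and that sampled function values are $\kappa$-accurate. The main result of \citet{source}, their Theorem~3, claims that if $\eta_g\le 2/(h\mu K)$ and
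\begin{equation}\label{eq:lr}
h<\frac{2c-\eta_g}{KL+4\kappa},
\end{equation}
then
\begin{equation}\label{eq:claim}
\E\|w_T-w^*\|^2\le\Big(1-\frac{\eta_g h\mu K}{2}\Big)^T\|w_0-w^*\|^2 .
\end{equation}

We ask how simply this can be proved. It cannot be proved in its stated generality, because it is false. Our positive result therefore has an extra hypothesis on the samples, and we show that some extra hypothesis is unavoidable. We contribute the following.

\begin{enumerate}
\item \textbf{A short proof of the claimed bound.} We prove \eqref{eq:claim} when the sample losses are $L$-smooth and $Lh\le2(1-c)$. This last inequality follows from \eqref{eq:lr} whenever $c\le K/(K+1)$. We assume neither convexity nor interpolation of the samples (Theorem~\ref{thm:main}).
\item \textbf{A corrected rate for all parameters.} If the samples are also convex and interpolating, the same proof gives \eqref{eq:claim} for every $c\in(0,1)$, with $h$ replaced by $\min\{h,2(1-c)/L\}$.
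\item \textbf{Neither restriction in the first item can be dropped.} Without sample smoothness, \eqref{eq:claim} has a counterexample for every choice of $c,h,\eta_g,K,L,\kappa$ satisfying \eqref{eq:lr}. With $L$-smooth samples, it has one whenever $Lh>2(1-c)$ (Theorem~\ref{thm:counter}).
\end{enumerate}

A toy example already refutes the claim. Take one client with the single sample $f(w)=w^2/2$, so that $L=\mu=1$ and all function values are exact. The values
\[
K=1,\qquad \eta_g=1,\qquad h=0.5,\qquad c=0.95,\qquad \kappa=0.1
\]
satisfy both LR conditions. For $w\neq0$, the Armijo test accepts $\eta$ exactly when $\eta\le2(1-c)=0.1$. Hence $w_T^2=0.81^Tw_0^2$, whereas \eqref{eq:claim} asserts $w_T^2\le0.75^Tw_0^2$.

\section{Related Work}

\textbf{Stochastic line search.} \citet{vaswani} analyzed the stochastic Armijo rule on one machine. The lower bound on the accepted step is theirs, as is the setting of smooth, convex, interpolating samples. The accuracy assumption of \citet{source} adapts one of \citet{paquette}. We show that, when no backtracking occurs, it yields the strong growth inequality studied by \citet{schmidt} and \citet{fast}. Correlation between a step size and its gradient is a known source of bias; see \citet{orvieto} for Polyak steps. Our second counterexample uses this effect.

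\textbf{Local steps under interpolation.} \citet{qin} and \citet{fedexp} both use the progress of individual clients towards a common minimizer. \citet{mukherjee} prove a linear rate for client-side Polyak steps, with strongly convex samples and plain averaging. \citet{khaled} treat general server LRs for identically distributed clients, through a regret identity and a drift bound.

\textbf{Averaged operators.} The work closest to our argument is that of \citet{malinovsky}, who analyze local methods by composing and averaging deterministic operators. Our induction is a mean-square version, with contraction, of the classical fact that compositions of averaged operators are averaged \citep[see][]{combettes}. Describing such operators by balls is also standard \citep{ryu}.

In terms of \textbf{proofs for \fsls}, we know only the argument of \citet{source}. It uses three lemmas, on expected decrease, update size and client drift, together with the perturbed strong convexity inequality of \citet{scaffold}. Its error is in the bound on the term $\mathcal A_2$ in their Appendix~C.1, which is reused in C.2. That bound applies $Z\mathbf 1_{\{Z\ge0\}}\le Z$ to an inner product $Z$ in order to replace the accepted step by $h$. The inequality fails whenever $Z<0$.

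\section{Algorithm and Assumptions}

Each $f_i=\E_\xi f_i(\cdot,\xi)$ is an average of finitely many continuously differentiable sample losses. A mini-batch counts as one sample. Each sample is drawn independently of all earlier choices, including $\mathcal S_t$. When discussing one local step of client $i$, we write
\[
g=\nabla f_i(w,\xi),\qquad w^+=w-\eta g,
\]
and $\E_\xi$ averages over the new sample with the past held fixed.

\begin{definition}[Armijo Condition]
Fix $c\in(0,1)$ and $h>0$. \fsls is the iteration \eqref{eq:client}--\eqref{eq:server} in which each local step uses the largest $\eta\in(0,h]$ satisfying
\begin{equation}\label{eq:armijo}
f_i(w-\eta g,\xi)\le f_i(w,\xi)-c\eta\|g\|^2 .
\end{equation}
\end{definition}

The next four assumptions are Assumptions 1, 3, 6 and 7 of \citet{source}.

\begin{assumption}[Smoothness]\label{a:smooth}
Each $f_i$ is $L$-smooth: $f_i(y)\le f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac L2\|y-x\|^2$ for all $x,y$.
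\end{assumption}

\begin{assumption}[Strong convexity]\label{a:sc}
For some $\mu>0$ and all $i,x,y$, we have $f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac\mu2\|y-x\|^2$.
\end{assumption}

\begin{assumption}[Accurate function estimates]\label{a:acc}
At every local step, both $\E_\xi|f_i(w,\xi)-f_i(w)|$ and $\E_\xi|f_i(w^+,\xi)-f_i(w^+)|$ are at most $\kappa\,\E_\xi[\eta^2\|g\|^2]$.
\end{assumption}

\begin{assumption}[Client-wise interpolation]\label{a:int}
Some $w^*$ satisfies $\nabla f_i(w^*)=0$ for every $i$.
\end{assumption}

We call the positive parameters $(c,h,\eta_g,K,L,\kappa)$ \emph{admissible} if $c<1$ and \eqref{eq:lr} holds. Set
\[
c'=c-2\kappa h,\qquad \rho=\frac{Lh}{c'},\qquad m=\min\Big\{h,\frac{2(1-c)}L\Big\}.
\]
Condition \eqref{eq:lr} says that $\eta_g+KLh<2c'$. Thus $0<c'<1$, and dividing by $c'$ gives
\begin{equation}\label{eq:budget}
\eta_g+K\rho<2,\qquad\text{and hence}\qquad \eta_gK\rho<1
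\end{equation}
by the AM--GM inequality. Also $m\mu\le Lh\le\rho$. So the two further conditions of \citet{source}, namely $\kappa<c/(2h)$ and $\eta_g\le2/(h\mu K)$, hold automatically.

The following hypothesis is the one we add.

\begin{assumption}[Regular samples]\label{a:reg}
Every sample loss $f_i(\cdot,\xi)$ is $L$-smooth, and at least one of the following holds:
\begin{enumerate}
\item[(a)] $Lh\le2(1-c)$;
\item[(b)] every sample loss is convex and is minimized at $w^*$.
\end{enumerate}
\end{assumption}

Sample smoothness appears in Appendix~E of \citet{source}, where it is used to prove their Lemma~1, but it is absent from their Theorem~3. For admissible parameters with $c\le K/(K+1)$, condition (a) is automatic, since $Lh<2c/K\le2(1-c)$. With full-batch gradients, Assumption~\ref{a:reg} follows from the other assumptions through (b).

\section{Convergence Results}

\subsection{One Local Step}

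A contraction towards $w^*$ on each client is not enough when $\eta_g>1$, because the server then moves beyond the clients' models. We therefore record a little more. In mean square, a local step lands in a ball whose center lies on the line through $w$ and $w^*$.

\begin{lemma}\label{lem:step}
Let Assumptions~\ref{a:smooth}--\ref{a:reg} hold with $c'>0$, and translate so that $w^*=0$. Every local step satisfies
\[
\E_\xi\|w^+-(1-\rho)w\|^2\le\Big(\rho-\frac{m\mu}2\Big)^2\|w\|^2 .
\]
\end{lemma}

The proof is in Appendix~\ref{ap:step}. It is the only part of the convergence proof in which the objectives appear.

\subsection{Convergence of \fsls}

The triangle inequality carries this ball through the $K$ local steps and then through the server update.

\begin{theorem}[$f_i$ are strongly convex]\label{thm:main}
Let Assumptions~\ref{a:smooth}--\ref{a:reg} hold with admissible parameters. For any rule that selects $\mathcal S_t$ at the start of round $t$, \fsls satisfies
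\[
\E\|w_T-w^*\|^2\le\Big(1-\frac{\eta_g m\mu K}{2}\Big)^T\|w_0-w^*\|^2 .
\]
In case (a) of Assumption~\ref{a:reg} we have $m=h$, so this is exactly \eqref{eq:claim}.
\end{theorem}

The proof is in Appendix~\ref{ap:main}. It treats one client at a time, so partial participation needs no separate argument.

\begin{remark}
In case (a), sample smoothness is used only to show that the step $h$ is accepted. Thus \eqref{eq:claim} holds under Assumptions~\ref{a:smooth}--\ref{a:int} and \eqref{eq:lr} alone for any problem on which the line search always accepts $h$.
\end{remark}

\subsection{Limits of the Claimed Rate}

\begin{theorem}[Counterexamples]\label{thm:counter}
For any admissible parameters, there are a problem on $\R^2$ with one client and three samples, satisfying Assumptions~\ref{a:smooth}--\ref{a:int} for some $\mu>0$, and a point $w_0$ such that
\[
\E\|w_1-w^*\|^2>\|w_0-w^*\|^2 .
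\]
Assumption~\ref{a:acc} holds for a step from every point of $\R^2$. If $Lh>2(1-c)$, the samples can also be taken $L$-smooth.
\end{theorem}

The proof is in Appendix~\ref{ap:counter}, and Theorem~\ref{thm:main} does not depend on it. Theorem~\ref{thm:counter} shows that the original statement cannot be repaired just by changing its contraction factor. Together, the two theorems give an exact criterion.

\begin{corollary}
Fix admissible parameters. The bound \eqref{eq:claim} holds for all problems with $L$-smooth samples that satisfy Assumptions~\ref{a:smooth}--\ref{a:int} if and only if $Lh\le2(1-c)$.
\end{corollary}

\section{Conclusion and Discussion}

The linear rate of \fsls, once corrected, follows from a one-step estimate and the triangle inequality. For smooth samples, the originally claimed rate is guaranteed precisely for those parameters that rule out backtracking. In that range \fsls coincides with \favg with client LR $h$, and the Armijo test, with accurate function values, certifies that the gradient noise is small relative to the gradient. When backtracking can occur, convex interpolating samples restore a linear rate in terms of $m$. We have not treated the convex, non-convex or extrapolated variants in \citet{source}.

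\appendix

\section{Proofs for \fsls}

Throughout this appendix $w^*=0$. We use two textbook inequalities. If $\phi$ is convex and $L$-smooth with $\nabla\phi(0)=0$, then
\begin{equation}\label{eq:coco}
\|\nabla\phi(w)\|^2\le L\langle\nabla\phi(w),w\rangle .
\end{equation}
To see this, put $u=\nabla\phi(w)$ and add the two chains
\[
\phi(0)\le\phi(w-u/L)\le\phi(w)-\tfrac{\|u\|^2}{2L},\qquad
\phi(w)+\langle u,u/L-w\rangle\le\phi(u/L)\le\phi(0)+\tfrac{\|u\|^2}{2L}.
\]
Also, adding Assumption~\ref{a:sc} for the pairs $(w,0)$ and $(0,w)$ gives $\langle\nabla f_i(w),w\rangle\ge\mu\|w\|^2$.

\subsection{Proof for One Local Step}\label{ap:step}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
By sample smoothness, a step of size $m$ lowers $f_i(\cdot,\xi)$ by at least $m(1-Lm/2)\|g\|^2\ge cm\|g\|^2$. Hence $m\le\eta\le h$. Write $s=\eta g$ and $G=\E_\xi g=\nabla f_i(w)$. We claim that
\begin{equation}\label{eq:two}
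\E_\xi\|s\|^2\le\rho\,\E_\xi\langle s,w\rangle
\qquad\text{and}\qquad
\E_\xi\langle s,w\rangle\ge m\langle G,w\rangle .
\end{equation}

In case (a), $\eta=m=h$, so the second relation is an equality. The Armijo condition, Assumption~\ref{a:acc} and convexity of $f_i$ give
\[
ch\,\E_\xi\|g\|^2\le\E_\xi[f_i(w)-f_i(w^+)]+2\kappa h^2\E_\xi\|g\|^2\le h\|G\|^2+2\kappa h^2\E_\xi\|g\|^2 .
\]
Thus $c'\E_\xi\|g\|^2\le\|G\|^2\le L\langle G,w\rangle$ by \eqref{eq:coco}. Multiplying by $h^2/c'$ gives the first relation.

In case (b), \eqref{eq:coco} applies to each sample, so $0\le\|g\|^2\le L\langle g,w\rangle$. Both relations follow, since $\eta\ge m$ and $L\eta\le\rho$.

Finally, $w^+-(1-\rho)w=\rho w-s$. Expanding the square and using \eqref{eq:two},
\[
\E_\xi\|\rho w-s\|^2\le\rho^2\|w\|^2-\rho\,\E_\xi\langle s,w\rangle\le(\rho^2-\rho m\mu)\|w\|^2\le\Big(\rho-\frac{m\mu}2\Big)^2\|w\|^2.\qedhere
\]
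\end{proof}

\subsection{Proof for Strongly Convex Objectives}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the rounds before $t$ and on $\mathcal S_t$. With this conditional expectation, $\rms{Z}=(\E\|Z\|^2)^{1/2}$ is a norm. Fix $i\in\mathcal S_t$, and write
\[
x=w_t,\qquad y_k=w^i_{t,k},\qquad q=1-\rho,\qquad r=1-m\mu/2>q.
\]
Lemma~\ref{lem:step} gives $\rms{y_{k+1}-qy_k}\le(r-q)\rms{y_k}$.

\emph{Local steps.} We show by induction that
\begin{equation}\label{eq:ball}
\rms{y_k-q^kx}\le(r^k-q^k)\|x\|\qquad(1\le k\le K).
\end{equation}
The case $k=1$ is the lemma. If $K\ge2$, then $q>0$ by \eqref{eq:budget}. So \eqref{eq:ball} for $k<K$ implies $\rms{y_k}\le r^k\|x\|$, and
\[
\rms{y_{k+1}-q^{k+1}x}\le(r-q)\rms{y_k}+q\rms{y_k-q^kx}\le(r^{k+1}-q^{k+1})\|x\| .
\]

\emph{Server step.} The term of client $i$ in \eqref{eq:server} is
\[
(1-\eta_g)x+\eta_gy_K=(1-\eta_g+\eta_gq^K)\,x+\eta_g(y_K-q^Kx).
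\]
The coefficient $1-\eta_g+\eta_gq^K$ is at least $1-\eta_gK\rho>0$, by Bernoulli's inequality and \eqref{eq:budget}. Apply \eqref{eq:ball} and the triangle inequality, and then average over $i\in\mathcal S_t$. The terms in $q^K$ cancel, leaving
\begin{equation}\label{eq:round}
\rms{w_{t+1}}\le\big(1-\eta_g(1-r^K)\big)\|w_t\| .
\end{equation}

\emph{The stated constant.} Put $v=m\mu K/2$ and $p=v/(1+v)$. By \eqref{eq:budget}, $v\le1-\eta_g/2$, so $r>0$ and $p\le1/2$. Hence $2-\eta_gp\ge1+v$. Also $1-r^K\ge1-e^{-v}\ge p$. The factor in \eqref{eq:round} is nonnegative, so its square is at most
\[
(1-\eta_gp)^2=1-\eta_gp\,(2-\eta_gp)\le1-\eta_gp\,(1+v)=1-\frac{\eta_gm\mu K}2 .
\]
Take total expectations and iterate over $t$.
\end{proof}

\section{Proof of the Counterexamples}\label{ap:counter}

The idea is to start far from $w^*$ along a nearly flat direction. We arrange that the sample pushing away from $w^*$ accepts a longer step than the sample pushing towards it.

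\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{Construction.} Choose $\ell\in(0,L]$ and $a_0\ge0$ so that
\[
\eta_0:=\frac2\ell\Big(1-c-\frac{ca_0^2}{\ell^2}\Big)\in(0,h).
\]
This is always possible with $\ell=L$. If $Lh>2(1-c)$, take instead $a_0=0$ and $\ell<L$ close to $L$. Admissibility gives $\ell h<2$. Fix $0<\tau<\min\{\frac12,\ell\eta_0,2-\ell h\}$ and a $C^\infty$ function $\chi:\R\to[0,1]$ with $\chi(1)=1$ that vanishes outside $(1-\tau,1+\tau)$.

We will choose a small $\epsilon\in(0,1]$ and then a large $X\ge\ell^{-1/2}$. Put $a=a_0+\epsilon$ and
\[
f(x,y)=\frac{x^2}{2X^2}+\frac{\ell y^2}2,\qquad
e(x,y)=\epsilon\,\chi(y)\Big(\sin\frac{a(x-X)}\epsilon-1\Big).
\]
The samples are $f(\cdot,\xi)=f+\xi e$, with $\xi$ uniform on $\{-1,0,1\}$. The starting point is $w_0=(X,1)$.

\emph{The assumptions.} Assumptions~\ref{a:smooth}, \ref{a:sc} and~\ref{a:int} hold with $\mu=X^{-2}$ and $w^*=0$. If $a_0=0$ and $\ell<L$, the Hessian of $e$ is $O(\epsilon)$ uniformly in $x,y,X$. The samples are then $L$-smooth for small $\epsilon$.

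Since $\chi$ vanishes for $y\le\frac12$, we have $|e|\le8\epsilon y^2$ and $|\partial_ye|\le4\|\chi'\|_\infty|y|$. A step from any point $(x,y)$ therefore has $|y^+|\le C|y|$, where $C=1+h(\ell+4\|\chi'\|_\infty)$. So both errors in Assumption~\ref{a:acc} are at most $8C^2\epsilon y^2$. The sample $\xi=0$ is $L$-smooth and thus takes a step $\eta\ge m$, which gives $\E_\xi[\eta^2\|g\|^2]\ge m^2\ell^2y^2/3$. Hence Assumption~\ref{a:acc} holds everywhere, for all $X$, once $24C^2\epsilon\le\kappa m^2\ell^2$.

\emph{The first step.} At $w_0$ we have $e=-\epsilon$ and, since $\chi'(1)=0$, $g=(1/X+\xi a,\ \ell)$. For $\eta\in I:=[\tau/\ell,h]$, the trial point lies in the strip $|y|\le1-\tau$, on which $e$ and $\nabla e$ vanish. As $X\to\infty$, the Armijo residual $f(w_0-\eta g,\xi)-f(w_0,\xi)+c\eta\|g\|^2$ therefore converges uniformly on $I$ to
\[
R_\xi(\eta)=\frac{\ell^3}2\eta^2-\big((1-c)\ell^2-c\xi^2a^2\big)\eta+\xi\epsilon .
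\]
As $\epsilon\to0$, $R_1(\eta)$ tends to $\frac{\ell^3}2\eta(\eta-\eta_0)$, and $\eta_0$ is interior to $I$. Fix $\epsilon$ small enough for the requirements above and for $R_1(\tau/\ell)<0<R_1(h)$.

The convex quadratic $R_1$ then has one root $\eta_1$ in $I$ and is positive on $(\eta_1,h]$. Since $R_{-1}=R_1-2\epsilon$, some $\delta>0$ satisfies $\eta_1+2\delta\le h$ and $R_{-1}(\eta_1+2\delta)<0$. For all large $X$, it follows that:
\begin{itemize}
\item every sample accepts $\tau/\ell$, because $R_\xi\le R_1$, so the first step ends in the strip;
\item the sample $\xi=1$ rejects every step in $[\eta_1+\delta,h]$;
\item the sample $\xi=-1$ accepts $\eta_1+2\delta$.
\end{itemize}
Thus $\E[\xi\eta]\le-\delta/3$. After this step the first coordinate is $X-\eta/X-a\xi\eta$, whose mean is at least $X+a\delta/3-h/X$.

\emph{The rest of the round.} In the strip, a step maps $(x,y)$ to $((1-\eta/X^2)x,\ (1-\ell\eta)y)$. It stays in the strip because $\ell h<2$. The remaining $K-1$ steps therefore change $x$ by $O(1/X)$. By \eqref{eq:server}, the first coordinate of $w_1$ has mean at least $X+\eta_ga\delta/3-O(1/X)$. For large $X$, Jensen's inequality gives $\E\|w_1\|^2>X^2+1=\|w_0\|^2$.
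\end{proof}

\end{document}
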